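# First-order optimal bias bounds for robust regression with unknown regressor and error distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regression bias bounds of Berrendero and Zamar are of order √ε under a fraction ε of contamination, and they require the regressors' distribution up to an affine transformation. We construct a bound for the slopes that uses only the data and ε. It is valid at every sample size whenever the uncontaminated errors are independent of the regressors.

Suppose that ε → 0, nε² → ∞ and the error density has an integrable derivative. For a fixed number p of nondegenerate regressors with finite fourth moments, the bound is optimal to first order, locally at every contaminating distribution. Its limit is given by an optimal transport problem. For a given linear combination of the slopes the bound is computed in polynomial time. It remains of order ε as p grows, provided that nε ≥ p² log 2p and normalized quadratic forms in the regressors have bounded variance. For symmetric unimodal errors it then attains the minimax constant of the model with known distributions. For the Euclidean norm, deterministic statistical query procedures of polynomial complexity cannot give a dimension-free bound of order ε.

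*Key words and phrases.* Robust regression, bias bound, contamination neighborhood, optimal transport, one-step estimate.

## 1. Introduction

The maximum bias theory began with Huber (1964) and was carried to regression by Martin, Yohai and Zamar (1989). A maxbias curve is expressed in terms of the uncontaminated distribution, which the user does not know. Berrendero and Zamar (2001) therefore introduced *bias bounds*, which are computable quantities that bound the distance from an estimate to the true coefficients. Their bounds are of order √ε. They also require the user to specify the shape of the regressors' distribution, or x-configuration, whose effect they showed to be large. They left three questions.

(i) Are there bounds of order ε when the model has an intercept, unknown nuisance parameters and non-elliptical regressors?

(ii) Can a bound be completely empirical?

(iii) What is the optimal bound?

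We answer (i) and (ii) affirmatively and solve (iii) to first order in ε, all with one construction. Its validity needs only independence of errors and regressors in the uncontaminated part of the data (Theorem 1). The results on its size assume ε → 0, nε² → ∞, a mildly smooth error density and a fourth moment condition on the regressors.

The idea is as follows. Let π(x, u) ≥ 0 be the density of a coupling of the regressor and error distributions, relative to their product. Its mean is one under independence, and changing both marginals by O(ε) changes this mean only by O(ε²). At the true slopes, therefore, the average of π over regressors and residuals is at least about 1 − ε. Each coupling thus excludes a half-space of slopes. Our main result (Theorem 2) shows, for a fixed number of regressors, that these exclusions can all be made from the data and that, locally, nothing more can be excluded.

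For one linear combination of the slopes the construction runs in polynomial time. Its worst-case size does not grow with the dimension p as long as nε ≥ p² log 2p and the moment condition holds uniformly. For symmetric unimodal errors this size is the smallest possible even when both distributions are known (Theorem 3). Theorem 4 gives evidence that no such result holds for the Euclidean norm.

Bias of order ε is attained by projection estimates [Maronna and Yohai (1993)] and depth estimates [Gao (2020)], for which no algorithms polynomial in p are known. He and Simpson (1993) gave the lower bound. In polynomial time, Diakonikolas, Kane, Pensia and Pittas (2023) obtain error O(ε) for standard Gaussian regressors and normal errors. Under conditions on kth moments, Pensia, Jog and Loh (2020) and Bakshi and Prasad (2021) obtain order ε^{1−1/k}. These are Euclidean error guarantees that depend on the assumed properties of the regressors. Our bound stays valid when such assumptions fail, as in the testable learning of Rubinfeld and Vasilyan (2023).

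Intervals that allow for contamination bias were given by Yohai and Zamar (2004) for the median and by Adrover, Salibian-Barrera and Zamar (2004) for simple regression. Xie, Gao and Lafferty (2025) treat contamination of the errors alone. Luo and Gao (2024) and Diakonikolas, Gao, Kane and Luo (2026) study location with unknown ε.

Our benchmark is the identified set of Horowitz and Manski (1995). Here it is determined by the largest independent component of a distribution, a notion due to Rudas, Clogg and Lindsay (1994); see also Knott (2005). Galichon and Henry (2026) survey other uses of optimal transport in partial identification.

Section 2 fixes the notation and Section 3 defines the bound. The main result is in Section 4, and Section 5 examines the role of the x-configuration. Sections 6 and 7 deal with many regressors and with fixed ε. Section 8 discusses limitations. The proofs are in the Appendix.

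## 2. Notation and technical background

A *core with slope* θ is a distribution of (x, y) ∈ ℝ^p × ℝ under which x and u = y − θ′x are independent. The intercept and scale are absorbed in the distribution of u. The true core H₀ has slope θ₀, regressor distribution G₀ and error distribution F₀. We observe n independent pairs from a member of

$$V_\varepsilon(H_0)=\{(1-\varepsilon)H_0+\varepsilon Q:\ Q\text{ arbitrary}\}.$$

Since Q may contain a multiple of H₀, ε is only an upper bound on the fraction of outliers. We write H₀ and Q in the coordinates (x, y − θ₀′x) when convenient.

The slopes compatible with a distribution H form the set

$$\Theta_\varepsilon(H)=\{\theta:\ H\ge(1-\varepsilon)P\text{ for some core }P\text{ with slope }\theta\}.$$

Fix 0 < α < 1. A random set Cₙ is *valid* if P_H(θ ∈ Cₙ) ≥ 1 − α for every H and every θ ∈ Θ_ε(H). A valid set gives any estimate Tₙ the bias bound sup{‖Tₙ − θ‖ : θ ∈ Cₙ}, which also covers sampling error. Conversely, a bias bound that holds with probability 1 − α for all cores defines a valid ball. It is therefore enough to study valid sets.

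If G has mean μ and covariance Σ, put X = (1, (x − μ)′Σ^{−1/2})′ and

$$\kappa(G)=\sup\{\operatorname{Var}_G(X'BX):\ \|B\|_F=1\},$$

where ‖·‖_F is the Frobenius norm. This is the largest eigenvalue of the covariance matrix of XX′. It is affine invariant and is finite when fourth moments are. If x is a nonsingular affine image of independent variables with kurtosis at most k₄, then κ(G) ≤ max(4, 2k₄) in every dimension.

## 3. A completely empirical bias bound

The construction uses an integer J ≥ 2. For a set I of m observations, "ave" denotes the average over I. We write x̄ and Σ̂ for the mean and covariance of their regressors, and put x̃ᵢ = Σ̂^{−1/2}(xᵢ − x̄) and X̃ᵢ = (1, x̃ᵢ′)′.

**Step 1: leverage points.** Start with the whole sample. While κ of the retained regressors exceeds J, take a maximizing B and delete one observation, chosen with probability proportional to (X̃ᵢ′BX̃ᵢ − tr B)². If Σ̂ is ever singular, report Cₙ = ℝ^p. From now on I is the final set. It satisfies

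$$\operatorname{ave}(v'\tilde X_i)^4\le J+1\le J^2\qquad\text{for }\|v\|=1.\tag{1}$$

**Step 2: cells.** Let h ≥ 0 be the largest integer with (2h²)^p < J. Divide ℝ^p into at most J regions: the cubes of side 1/h that tile [−h, h)^p, and the remainder. If a linear combination c₀′θ with c₀ ≠ 0 is of special interest, solve the linear program

$$\hat\tau=\max\{\tau:\ |s_i|\le1,\ \operatorname{ave}s_i=0,\ \operatorname{ave}s_ix_i=\tau c_0\}.\tag{2}$$

Otherwise put sᵢ = 0. A *cell* ℓ consists of a region R and a sign ±. Observation i belongs to it with weight e_{iℓ} = 1{x̃ᵢ ∈ R}(1 ± sᵢ)/2. There are at most 2J cells, and Σ_ℓ e_{iℓ} = 1.

**Step 3: a rough bound.** Let (â, θ̂) minimize ave log cosh(yᵢ − a − θ′xᵢ), with residuals rᵢ. Let λ be the smallest eigenvalue of ave tanh′(rᵢ)x̃ᵢx̃ᵢ′. Let η be the 1 − α/3 quantile of the binomial (n, ε) distribution, divided by m. Put

$$\omega=4+\sqrt{\tfrac12\log(3/\alpha)},\qquad \nu=\frac{2J\omega}{\sqrt m},\qquad \rho=\frac4\lambda\Big(\omega\sqrt{p/m}+J\eta^{3/4}\Big).$$

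If Jρ ≥ λ, report Cₙ = ℝ^p.

**Step 4: one-step corrections.** Consider arrays w = (w_{ℓj}), |j| ≤ J², such that

$$\operatorname{ave}\sum_\ell e_{i\ell}w_{\ell j}=0\quad\text{for all }j.\tag{3}$$

Interpolate the values w_{ℓj} linearly at the points j/J, and extend by constants. Let g_ℓ be the centered moving average of this function over windows of length 1/J, and let φᵢ = Σ_ℓ e_{iℓ}g_ℓ. The number N(w) = 4J² max|w_{ℓj}| bounds |g_ℓ′|, |g_ℓ″| and the total variation of g_ℓ. Define

$$S(w)=\operatorname{ave}\varphi_i(r_i),\qquad A(w)=\operatorname{ave}\varphi_i'(r_i)\tilde x_i,\qquad \Gamma(w)=\max_{\ell,j}\{\operatorname{ave}g_\ell(r_i)-w_{\ell j}\},$$

$$U_n(c)=c'\hat\theta+\inf_w\Big\{S(w)+\eta\Gamma(w)+\rho\|A(w)-\hat\Sigma^{-1/2}c\|+N(w)(3\rho^2+2\nu)\Big\}.\tag{4}$$

Report Cₙ = {θ : c′θ ≤ Uₙ(c) for all c}. When an earlier step reports ℝ^p, set Uₙ = ∞.

**THEOREM 1.** *The set Cₙ is valid for all n, p, ε and J. No condition is needed on the error or regressor distributions.*

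The interval for c′θ is [−Uₙ(−c), Uₙ(c)]. It requires at most n rounds of Step 1, the linear program (2), one smooth convex minimization and two second-order cone programs. The time is thus polynomial in n, p and J. As usual, we treat eigenvalue problems and convex programs as solved exactly.

Step 1 is the standard randomized filter [see Diakonikolas and Kane (2023)]. Following it by a convex M-estimate is the method of Pensia, Jog and Loh (2020). In (4), c′θ̂ + S(w) is a one-step estimate and Γ(w) is a one-sided form of its gross-error sensitivity [Hampel et al. (1986)].

Simpson and Yohai (1998) showed that one step can reduce bias to order ε, and Berrendero and Zamar suggested this route to bias bounds. Related ideas are the correction of single coefficients in Zhang and Zhang (2014) and the optimization of bias allowances in Armstrong and Kolesár (2018).

## 4. The main result

The size of Cₙ is studied under the following assumptions.

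**A1.** *F₀ is fixed and has an absolutely continuous density f₀ with ∫|f₀′| < ∞.*

**A2.** *G₀ has a nonsingular covariance Σ₀, and κ(G₀) ≤ κ₀ for a fixed κ₀ < ∞.*

**A3.** *As n → ∞, ε → 0, nε² → ∞ and nε ≥ p² log 2p. Also J → ∞ and J¹⁰ = o(min{1/ε, nε²}).*

The errors may be asymmetric or multimodal and need no moments. The regressors may be discrete. The condition nε² → ∞ says that bias dominates sampling error.

Let ψ = −f₀′/f₀. Let Π be the set of bounded Borel functions π ≥ 0 such that

$$\int\pi(x,u)\,dF_0(u)=1\ \text{ for every }x,\qquad \int\pi(x,u)\,dG_0(x)=1\ \text{ for every }u.$$

For any distribution Q define

$$D(Q)=\{\delta\in\mathbb R^p:\ E_{H_0}[\pi(x,u)\psi(u)\,\delta'x]\le E_Q\pi\ \text{ for all }\pi\in\Pi\}.\tag{5}$$

If Q has density q relative to H₀, then δ ∈ D(Q) means that transporting G₀ to F₀ with cost q(x, u) − ψ(u)δ′x has nonnegative optimal value, among plans of bounded density.

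**THEOREM 2.** *Assume A1–A3, with p and H₀ fixed, and let Q be any distribution. Then D(Q) is compact and convex, and the following hold.*

(a) *Let the data come from (1 − ε)H₀ + εQₙ, where Qₙ → Q weakly. For every γ > 0, with probability tending to one, all points of (Cₙ − θ₀)/ε lie within distance γ of D(Q).*

(b) *For every δ ∈ D(Q) there are δₙ → δ and Qₙ → Q weakly such that*

$$\theta_0+\varepsilon\delta_n\in\Theta_\varepsilon\big((1-\varepsilon)H_0+\varepsilon Q_n\big).$$

*Under these distributions every valid set contains θ₀ + εδₙ with probability at least 1 − α. If u has a Lebesgue density under Q, then Qₙ can be taken to converge in total variation.*

So θ₀ + εD(Q) is, to first order, the smallest valid set attainable locally uniformly at Q, and one procedure attains it at all Q. The corresponding optimal bias bound for an estimate Tₙ is

$$\max_{\delta\in D(Q)}\|T_n-\theta_0-\varepsilon\delta\|+o_P(\varepsilon).$$

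It is of order ε for every Tₙ ∈ Cₙ. For any other estimate, such as an S-estimate, it exceeds the actual error by at most O_P(ε).

## 5. Gaussian and non-elliptical regressors

The transport problem has an explicit solution for clean data and for point mass contamination. Let R(δ) be the integral over (0, 1) of the product of the quantile functions of δ′x and ψ(u).

**COROLLARY 1.** *Assume A1, A2 and Eψ(u)² < ∞. Let Q = (1 − ζ)H₀ + ζQ₁, where Q₁ is discrete and 0 ≤ ζ ≤ 1. If ζ > 0, assume that G₀ has no atoms. Then*

$$D(Q)=\{\delta:\ R(\delta)\le1-\zeta\}.$$

Point masses, which cause the maximum bias of many classical estimates, therefore shorten the optimal bound. They can be recognized, and they use up part of the allowance ε.

For normal errors with variance σ₀²,

$$R(\delta)=\operatorname{cor}(\delta)\,(\delta'\Sigma_0\delta)^{1/2}/\sigma_0,$$

where cor(δ) is the correlation in the population normal quantile plot of δ′x. Consider the invariant norm (δ′Σ₀δ)^{1/2}/σ₀ used for maxbias curves. In this norm the optimal bound at clean data is asymptotic to

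$$\varepsilon\big/\min_{\delta\ne0}\operatorname{cor}(\delta).$$

The x-configuration thus acts through its least normal projection. The constant is at least one, with equality exactly for Gaussian regressors.

## 6. Many regressors

**6.1. Linear combinations.** Put

$$\tau(c)=\min\{E_{G_0}|\delta'x-b|:\ c'\delta=1,\ b\in\mathbb R\},\qquad \gamma(F_0)=\inf_t\frac{\max\{F_0(t),1-F_0(t)\}}{f_0(t)}.$$

The constant γ(F₀) is finite. It equals 1/(2 max f₀) when f₀ is symmetric and unimodal. Under A2, Hölder's inequality gives 1/τ(c) ≤ {(κ₀ + 1)c′Σ₀⁻¹c}^{1/2}.

**THEOREM 3.** (a) *Assume A1–A3. Allow p, G₀, θ₀, c₀ and the contamination to vary with n. Then*

$$\tfrac12\{U_n(c_0)+U_n(-c_0)\}\le(1+o_P(1))\,\varepsilon\gamma(F_0)/\tau(c_0).$$

(b) *Assume A1 and A2, with f₀ symmetric and unimodal. Consider any interval for c₀′θ that has coverage 1 − α over the neighborhoods of all cores with regressor distribution G₀ and error distribution a translate of F₀. For some H ∈ V_ε(H₀), its half-length is at least εγ(F₀)/τ(c₀) with probability at least 1 − 2α.*

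Part (b) is the two-point argument of Huber (1964) and He and Simpson (1993). With part (a) it shows that, for such errors, ignorance of both distributions and the restriction to polynomial time cost nothing to first order in the worst case. Table 1 compares this case with clean data.

TABLE 1. *Limit of the optimal half-length divided by ε, for standard normal errors and one regressor of unit variance*

| x-configuration | Clean data | Worst contamination |
|---|---|---|
| Gaussian | 1 | π/2 ≈ 1.57 |
| Uniform | √(π/3) ≈ 1.02 | √(2π/3) ≈ 1.45 |
| Symmetric two-point | √(π/2) ≈ 1.25 | √(π/2) ≈ 1.25 |

**6.2. The Euclidean norm.** A *query procedure of degree d* is a deterministic rule that adaptively chooses at most p^d functions g with |g| ≤ 1. For each it receives a number within p^{−d} of E_H g. It is valid if its output contains Θ_ε(H) for all H and all such answers. This is the statistical query model with polynomial resources.

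**THEOREM 4.** *Let H₀ have θ₀ = 0, standard Gaussian regressors and standard logistic errors. For each integer d ≥ 1 there is c_d > 0 with the following property. If 0 < ε < c_d and p ≥ p₀(d, ε), every valid query procedure of degree d, given the exact expectations under H₀, returns a set of diameter at least c_d ε^{1−1/(8d)}.*

The obstruction is not lack of identification. Projecting x on the direction of a compatible slope, and applying Theorems 1 and 2(a) with p = 1, shows that Θ_ε(H₀) has diameter O(ε) uniformly in p. The proof of Theorem 4 uses the moment matching method of Diakonikolas, Kane and Stewart (2017) and Diakonikolas, Kong and Stewart (2019).

## 7. Fixed contamination

If computation is disregarded, Θ_ε(H) itself can be approached by the device of Donoho (1988). Let d(H, H′) be the largest discrepancy between H and H′ over intersections of four half-spaces. By the Vapnik–Chervonenkis inequality there are dₙ → 0, not depending on H, such that the empirical distribution Hₙ satisfies d(Hₙ, H) ≤ dₙ with probability at least 1 − α. Hence

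$$C_n^*=\bigcup\{\Theta_\varepsilon(H'):\ d(H',H_n)\le d_n\}$$

is valid.

**THEOREM 5.** *Fix p, ε < 1/2 and H ∈ V_ε(H₀). Suppose that G₀ gives no mass to hyperplanes. Then Θ_ε(H) is compact, and almost surely Cₙ\* is eventually contained in any given neighborhood of it.*

The intersection Cₙ ∩ Cₙ\* has coverage 1 − 2α. It keeps the properties in Theorems 2(a) and 3(a), and for such G₀ it is eventually bounded at every ε < 1/2.

## 8. Concluding remarks

A bias bound does not need a specified x-configuration or error distribution. Under A1–A3 its optimal first-order value is given by (5) and is attained from the data.

Several limitations remain. The optimality of Cₙ is asymptotic, and Theorem 2 keeps p fixed. The constants in Section 3 are conservative, so Cₙ is informative only for small ε and large n. The unit of measurement of y affects the remainder terms, though not the limits. We have no efficient algorithm or convergence rate for Cₙ\*. Finally, the intercept is treated only as a nuisance parameter, since independence alone does not identify it.

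## APPENDIX

We generate each observation from the core with probability 1 − ε and from the contamination otherwise. We call it *clean* or an *outlier* accordingly.

**LEMMA 1.** *Let the uᵢ be independent with distribution F, let the vᵢ be fixed vectors, and put V² = Σ‖vᵢ‖² and*

$$Z=\sup_t\Big\|\sum v_i\big(1\{u_i\le t\}-F(t)\big)\Big\|.$$

*Then EZ ≤ 4V and P(Z > ωV) ≤ α/3. For every absolutely continuous g of bounded variation,*

$$\Big\|\sum v_i\big(g(u_i)-E_Fg\big)\Big\|\le Z\int|g'|.$$

PROOF. Symmetrization bounds EZ by 2E sup_t‖Σσᵢvᵢ1{uᵢ ≤ t}‖, with independent random signs σᵢ. Given the uᵢ, these sums are values of a martingale. Doob's L² inequality gives EZ ≤ 4V. Changing uᵢ changes Z by at most ‖vᵢ‖, so the bounded differences inequality gives the tail bound. The last claim is integration by parts. □

PROOF OF THEOREM 1. Let θ ∈ Θ_ε(H), and let F be the error distribution of an associated core. Condition on all the regressors, on which observations are clean, and on the randomization in Step 1. Then I, x̃ᵢ and e_{iℓ} are fixed, and the clean errors are independent with distribution F.

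Apply Lemma 1 to the clean members of I, once with vᵢ = x̃ᵢ and once with vᵢ = (e_{iℓ})_ℓ. Here V² ≤ mp and V² ≤ m, respectively. With unconditional probability at least 1 − α, both bounds Z ≤ ωV hold and there are at most mη outliers. We work on this event. We may assume Jρ < λ. Since λ ≤ 1, this implies η ≤ ρ < 1.

Write Σ̂^{1/2}(θ̂ − θ) = tv, with t ≥ 0 and ‖v‖ = 1, and put zᵢ = tv′x̃ᵢ. Then

$$r_i+z_i=y_i-\theta'x_i-a,\qquad a=\hat a+(\hat\theta-\theta)'\bar x .$$

The shift a is random, but Lemma 1 holds for all g at once.

We first show that t < ρ. The function Δ(s) = ave tanh(rᵢ + sv′x̃ᵢ)v′x̃ᵢ is nondecreasing, and Δ(0) = 0. Since |tanh″| ≤ 1, (1) gives Δ(s) ≥ λs − Js²/2 for s ≥ 0. Thus Δ(ρ) > λρ/2.

Because ave x̃ᵢ = 0, we may subtract ∫tanh(u − a)dF(u) from each hyperbolic tangent in Δ(t). Use Lemma 1 for the clean terms, and Hölder's inequality with (1) for the outliers. This gives

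$$\Delta(t)\le2\omega\sqrt{p/m}+2J\eta^{3/4}=\lambda\rho/2,$$

so t < ρ.

Now fix w and put S_θ = ave φᵢ(rᵢ + zᵢ). By Taylor's formula,

$$|S_\theta-S-A'\hat\Sigma^{1/2}(\hat\theta-\theta)|\le Nt^2/2.\tag{6}$$

Let μ_ℓ = ∫g_ℓ(u − a)dF(u). By (3),

$$S_\theta=\operatorname{ave}\sum_\ell e_{i\ell}\{g_\ell(y_i-\theta'x_i-a)-\mu_\ell\}.\tag{7}$$

Lemma 1, applied cell by cell, bounds the clean part of (7) by Nν in absolute value. Also g_ℓ ≥ min_j w_{ℓj}. Hence

$$S_\theta\ge-N\nu-\eta\max_{\ell,j}(\mu_\ell-w_{\ell j}).$$

Moreover |ave g_ℓ(rᵢ) − μ_ℓ| ≤ N(ρ + η + ν). The three terms come from replacing rᵢ by rᵢ + zᵢ, from the outliers, and from the clean observations. Combining these bounds with (6),

$$c'\theta\le c'\hat\theta+S+\eta\Gamma+\rho\|A-\hat\Sigma^{-1/2}c\|+N\{\rho^2/2+\nu+\eta(\rho+\eta+\nu)\}.$$

The expression in braces is at most 3ρ² + 2ν. The inequality holds for all w and c, so θ ∈ Cₙ. □

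From here through the proof of Theorem 3 we normalize so that θ₀ = 0, E tanh u = 0, Ex = 0 and Σ₀ is the identity. The construction is equivariant under these changes, except for a rotation of the regions in Step 2, which does not affect the arguments. Put Xᵢ = (1, xᵢ′)′. Unmarked matrix norms are operator norms.

**LEMMA 2.** *Assume A3. Suppose that a set 𝒢 of observations has a complement of size b = O_P(nε), and that*

$$\Big\|\frac1n\sum_{\mathcal G}X_iX_i'-\mathrm{Id}\Big\|=o_P(1),\qquad \sup_{\|B\|_F=1}\frac1n\sum_{\mathcal G}(X_i'BX_i-\operatorname{tr}B)^2=O_P(1).\tag{8}$$

*Then Step 1 deletes O_P(b) observations and ends with ‖ave XᵢXᵢ′ − Id‖ = o_P(1).*

PROOF. Consider any stage at which at most n√ε observations have been deleted. All bounds below are uniform over such stages.

By (8), the fourth moments of unit projections over 𝒢 are O_P(1). The Cauchy–Schwarz inequality then shows that the retained members of 𝒢 have second moment matrix Id + o_P(1). So, with probability tending to one, X̃ᵢ = MXᵢ for a matrix M with ‖M‖² ≤ 2.

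Suppose that the step continues. Put ξᵢ = X̃ᵢ′BX̃ᵢ − tr B, so that ave ξᵢ = 0 and V = ave ξᵢ² > J. With B₁ = M′BM we have ‖B₁‖_F ≤ 2 and ξᵢ = Xᵢ′B₁Xᵢ − tr B₁ + k for a constant k. Splitting ave ξᵢ = 0 between 𝒢 and its complement gives |k| ≤ O_P(1) + 2(Vb/m)^{1/2}. The members of 𝒢 therefore contribute O_P(1) + o_P(1)V to V. Since V > J → ∞, this is at most V/2 with probability tending to one.

On that event each deletion falls outside 𝒢 with probability at least 1/2. The number of deletions, truncated at n√ε, then has conditional mean at most 2b. Markov's inequality gives the first claim.

Finally, by (1), the retained points outside 𝒢 contribute at most a fraction {(J + 1)b/m}^{1/2} = o_P(1) of the second moment in any direction. □

**LEMMA 3.** *Assume A1–A3, with arbitrary contamination.*

(a) *We have n − m = O_P(nε), η = ε(1 + o_P(1)) and ‖Σ̂ − Id‖ + ‖x̄‖ = o_P(1). Uniformly in v, ave|v′Xᵢ| ≥ (1 − o_P(1))E_{G₀}|v′X|.*

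(b) *Both ρ and {ave(â + θ̂′xᵢ)²}^{1/2} are O_P(Jε^{3/4}), and P(Jρ < λ) → 1.*

(c) *Let w be a possibly random array with max|w_{ℓj}| = O_P(1). Then N(ρ² + θ̂′Σ̂θ̂ + ν) = o_P(ε) and*

$$\Big\|A(w)+\operatorname{ave}\tilde x_i\int\varphi_if_0'\Big\|=O_P(J\varepsilon^{1/2}+J^4\varepsilon^{3/4}).$$

PROOF. By A3, p²/n = O(ε) and √(p/n) = o(ε^{3/4}). By A2, E(v′X)⁴ ≤ κ₀ + 1 for unit v, so E‖X‖⁴ = O(p²).

(a) Let 𝒢 consist of the clean observations with ‖Xᵢ‖⁴ ≤ E‖X‖⁴/ε. An observation lies outside 𝒢 with probability at most 2ε. The first matrix in (8) has an expectation of norm O(√ε), and its fluctuation is O_P(p/√n) in Frobenius norm.

For the second condition we use the matrix Chernoff inequality [Tropp (2015), Theorem 5.1.1]. For independent positive semidefinite k × k matrices Yᵢ of norm at most L, it gives

$$E\Big\|\sum Y_i\Big\|\le2\Big\|\sum EY_i\Big\|+L\log k .$$

Let Yᵢ be the outer square of the vectorization of XᵢXᵢ′ − Id if i ∈ 𝒢, and zero otherwise. Then ‖EYᵢ‖ ≤ κ₀, L = O(p²/ε) and k = (p + 1)². So (8) holds by A3, and Lemma 2 applies. The claim about η follows from nε → ∞.

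By symmetrization and contraction, n⁻¹Σ_𝒢|v′Xᵢ| is within O_P(√(p/n)) of its mean, uniformly over unit v. That mean is at least E|v′X| − √(2ε). The deleted points reduce the sum by O_P(√ε). Since E|v′X| ≥ (κ₀ + 1)^{−1/2}, the last claim of (a) follows.

(b) Use the coordinates X̃ᵢ for the log cosh criterion. At the true parameter its gradient has norm O_P(√(p/n) + Jε^{3/4}), by a variance calculation for the clean terms and by (1) for the outliers.

Its Hessian there is at least m⁻¹Σ tanh′(uᵢ)X̃ᵢX̃ᵢ′, summed over the clean members of I. By (1), the conditional mean of this matrix is E tanh′(u)·Id + o_P(1). Its fluctuation is O_P((Jp²/n)^{1/2}) = o_P(1) in Frobenius norm.

Third derivatives of the criterion along unit directions are at most J. Convexity, used as for Δ above, now gives the bound on the fitted values. Passing from yᵢ to rᵢ changes the Hessian by O_P(J²ε^{3/4}) = o_P(1). Hence λ ≥ E tanh′(u) − o_P(1), and the claims on ρ follow.

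(c) The first quantity is O_P(J⁴ε^{3/2} + J³n^{−1/2}) = o_P(ε). For the second, we modify A(w) in three stages.

- Replacing rᵢ by yᵢ costs O_P(J³ε^{3/4}), by (b).
- Replacing φᵢ′(yᵢ) by ∫φᵢ′f₀ for the outliers costs O_P(J√ε), since |g_ℓ′| = O_P(J).
- The same replacement for the clean observations costs O_P(J⁴√(p/n)). This follows from the bound on EZ in Lemma 1, applied to each cell with vᵢ = e_{iℓ}x̃ᵢ, since ∫|g_ℓ″| = O_P(J³).

Finally, ∫φᵢ′f₀ = −∫φᵢf₀′. □

Let K be the product of the one-point compactifications of ℝ^p and ℝ. Let Π_c consist of the members of Π that extend continuously to K.

**LEMMA 4.** *Under A1 and A2 the following are equivalent.*

(i) *δ ∈ D(Q).*

(ii) *The inequality in (5) holds for all π ∈ Π_c.*

(iii) *There are finite signed measures M₁ on ℝ^p and M₂ on ℝ, each of nonnegative total mass, such that*

$$M_1\otimes F_0+G_0\otimes M_2+\psi(u)\,\delta'x\,H_0\le Q.\tag{9}$$

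*In (iii), the parts of M₁ and M₂ singular to G₀ and F₀, respectively, can be taken nonnegative.*

PROOF. Integrating π against (9) shows that (iii) implies (i). Clearly (i) implies (ii).

Assume (ii), and put Q_δ = Q − ψ(u)δ′x H₀. For g ∈ C(K) write g₁(x) = ∫g dF₀ and g₂(u) = ∫g dG₀. Let ℰ be the subspace on which g₁ and g₂ are constant. It contains the constants, and Q_δ is a positive functional on it by (ii). The Hahn–Banach and Riesz theorems give a positive measure Q′ on K that agrees with Q_δ on ℰ.

Put M = Q_δ − Q′, and let M₁, M₂ be its marginals. Both have total mass zero. For every g ∈ C(K) we have g − g₁ − g₂ ∈ ℰ, so M(g) = M₁(g₁) + M₂(g₂). Thus M₁ ⊗ F₀ + G₀ ⊗ M₂ = M ≤ Q_δ, which is (9) on K.

Now discard the negative singular parts of M₁ and M₂. Their total masses can only increase. On the sets affected, the left side of (9) becomes zero, so the inequality persists. The points at infinity are null for G₀ and F₀, and (9) allows no positive mass there. This proves (iii). □

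PROOF OF THEOREM 2. The set D(Q) is closed and convex and contains 0. Given δ ≠ 0, choose centered functions g₁(x) and g₂(u), bounded by one and continuous on the compactifications, with E[g₁δ′x] > 0 and E[g₂ψ] > 0. Then π = 1 + g₁g₂ excludes all large positive multiples of δ. So D(Q) contains no ray and is compact.

(a) Apply Lemma 2 with 𝒢 consisting of all clean observations and the outliers with ‖Xᵢ‖⁴ ≤ 1/ε. Since p is fixed, (8) follows from the law of large numbers. Tightness of (Qₙ) gives b = o_P(nε). Hence only o_P(nε) observations are deleted.

Fix π ∈ Π_c. For each cell choose a point x_ℓ whose standardized value lies in the cell's region, and set

$$w_{\ell j}=\pi(x_\ell,j/J)-\operatorname{ave}\sum_{k}e_{ik}\,\pi(x_k,j/J).$$

This array satisfies (3). The function π is uniformly continuous on K, and h → ∞. By the uniform law of large numbers, the subtracted term tends to one uniformly in j. Consequently, uniformly in ℓ, i and r,

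$$g_\ell(r)=\pi(x_\ell,r)-1+o_P(1),\qquad\varphi_i(r)=\pi(x_i,r)-1+o_P(1).$$

By Lemma 3(b), the empirical distribution of the rᵢ tends weakly to F₀ in probability. So ave g_ℓ(rᵢ) = o_P(1) uniformly in ℓ, and π ≥ 0 gives Γ(w) ≤ 1 + o_P(1). By Lemma 3(a) and (c),

$$c_n:=\hat\Sigma^{1/2}A(w)\to E_{H_0}[\pi\psi(u)x]\quad\text{in probability}.$$

Consider (7) at θ = 0. Here a = o_P(1) and max|μ_ℓ| = o_P(1). The clean terms contribute O_P(J³n^{−1/2}) = o_P(ε). The outliers contribute ε(E_Qπ − 1) + o_P(ε), because Qₙ → Q weakly and only o_P(nε) of them were deleted. Using (6) in (4), with c = cₙ, we obtain

$$U_n(c_n)\le\varepsilon E_Q\pi+o_P(\varepsilon).\tag{10}$$

Let 𝒮 be the compact set of points at distance exactly γ from D(Q). By Lemma 4 there are finitely many π_k ∈ Π_c and a number ζ > 0 such that each point of 𝒮 violates one of their inequalities in (5) by more than 2ζ. Let c_{nk} be the corresponding vectors cₙ. By (10), with probability tending to one, Cₙ/ε is contained in

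$$\{\delta:\ c_{nk}'\delta\le E_Q\pi_k+\zeta\ \text{ for all }k\},$$

and this set misses 𝒮. It is convex and contains 0, so it lies within distance γ of D(Q).

(b) Take M₁ and M₂ from Lemma 4, with nonnegative singular parts. As s ↓ 0, in total variation,

$$(G_0+sM_1)_+=G_0+sM_1+o(s),\qquad(F_0+sM_2)_+=F_0+sM_2+o(s).$$

Let T_s denote the image under the map (x, u) ↦ (x, u + sδ′x). The measure

$$P_s=T_s[(G_0+sM_1)_+\otimes(F_0+sM_2)_+]$$

has mass at least one and is a multiple of a core with slope sδ.

By A1 and dominated convergence, T_sH₀ = H₀ + sψ(u)δ′x H₀ + o(s) in total variation. Continuity of translation in L¹ shows that T_s changes a product measure by o(1) when its second factor has a Lebesgue density.

Let M₃ ≥ 0 be the Lebesgue singular part of M₂. By (9), G₀ ⊗ M₃ ≤ Q. Hence

$$Q^{(s)}=Q-G_0\otimes M_3+T_s(G_0\otimes M_3)$$

is a probability measure, and it tends weakly to Q. Expanding P_s and using (9) gives

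$$P_s\le H_0+sQ^{(s)}+E_s,$$

where E_s is a positive measure of mass |E_s| = o(s).

Choose s = s(ε) with s/ε → 1 and s + |E_s| ≤ ε. Define Qₙ by εQₙ = (ε − |E_s|)Q^{(s)} + E_s. Then Qₙ → Q weakly and (1 − ε)P_s ≤ (1 − ε)H₀ + εQₙ. Normalizing P_s proves the claim with δₙ = sδ/ε. If u has a Lebesgue density under Q, then M₃ = 0 and the convergence is in total variation. □

PROOF OF COROLLARY 1. The rearrangement inequality gives E_{H₀}[πψδ′x] ≤ R(δ) for π ∈ Π. Divide each of δ′x and ψ(u) into L equally likely quantile classes, randomizing at atoms. Then

$$\pi=L\sum_kP(\text{class }k\mid x)\,P(\text{class }k\mid u)$$

belongs to Π. As L → ∞, the block averages of the two quantile functions converge in L², so these π approach the bound R(δ).

Always E_Qπ ≥ 1 − ζ. If ζ > 0, equality is obtained by setting π to zero on the atoms of Q₁. This changes neither its marginal integrals nor E_{H₀}[πψδ′x]. □

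PROOF OF THEOREM 3. (a) Scale c₀ to unit length, so that (κ₀ + 1)^{−1/2} ≤ τ(c₀) ≤ 1. Linear programming duality and Lemma 3(a) give

$$\hat\tau=\min\{\operatorname{ave}|\delta'x_i-b|:\ c_0'\delta=1,\ b\in\mathbb R\}\ge(1-o_P(1))\,\tau(c_0).$$

Fix t with f₀(t) > 0. Let g be the function that Step 4 builds from the values sign(j/J − t). Then k_J = −∫gf₀′ tends to 2f₀(t). By Lemma 3(b), ave g(rᵢ) → 1 − 2F₀(t) in probability.

For cells with sign ±, take w_{ℓj} = ± sign(j/J − t)/(k_Jτ̂). Then φᵢ = sᵢg/(k_Jτ̂). By (2), condition (3) holds and −ave x̃ᵢ∫φᵢf₀′ = Σ̂^{−1/2}c₀. Lemma 3 gives

$$\rho\|A(w)-\hat\Sigma^{-1/2}c_0\|=O_P(J^2\varepsilon^{5/4}+J^5\varepsilon^{3/2})=o_P(\varepsilon).$$

Use w in Uₙ(c₀) and −w in Uₙ(−c₀). The terms c₀′θ̂ and S cancel in the sum. So the half-length is at most

$$\eta\,\frac{1+|\operatorname{ave}g(r_i)|}{k_J\hat\tau}+o_P(\varepsilon)\le\varepsilon\,\frac{\max\{F_0(t),1-F_0(t)\}}{f_0(t)\,\tau(c_0)}+o_P(\varepsilon).$$

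Since t is arbitrary, (a) follows.

(b) The total variation distance between F₀ and its translate by z is at most |z| max f₀. Take (δ, b) attaining τ(c₀), and put s = ε/(τ(c₀) max f₀). Let H₁ be obtained from H₀ by adding s(δ′x − b) to y. The distance between H₀ and H₁ is at most ε.

Thus (1 − ε)max(H₀, H₁) has mass at most one, and the two neighborhoods have a common member H. Under H the interval contains two points at distance s = 2εγ(F₀)/τ(c₀) with probability at least 1 − 2α. □

PROOF OF THEOREM 4. Let k = 8d, and let ϕ be the standard normal density. Constants C depend only on k. Let P₀, …, P_k be the polynomials of degree at most k on [−1, 1], extended by zero, such that ∫t^l P_j(t)dt = 1{j = l} for 0 ≤ l ≤ k. Each P_j has the parity of j.

Put T = c₁ε^{−1/k}, and assume ε ≤ c₁^k, so that T ≥ 1. Let U be the uniform density on [−T, T], with moments b_j. Define a(t) by

$$(1-\varepsilon)a=\phi-\varepsilon\sum_jb_jP_j .$$

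Since ε|b_j| ≤ c₁^k, for small c₁ this is an even probability density with ϕ/2 ≤ a ≤ 2ϕ.

Let β = c₂εT and L(t, y) = f₀(y − βt)/f₀(y). Put

$$m_j(y)=\int t^ja(t)\{L(t,y)-1\}\,dt,\qquad q(t,y)=\varepsilon U(t)-(1-\varepsilon)\sum_jm_j(y)\,T^{-j-1}P_j(t/T).$$

The first two derivatives of log f₀ are bounded. Hence |m_j| ≤ Cβ and, because a is even, |m₀| ≤ Cβ². The sum in q is supported on [−T, T] and is at most C(β²/T + β/T²) ≤ Cc₂ε/T in absolute value. So q ≥ 0 for small c₂.

By construction, for every y the density (1 − ε)aL + q has the same moments in t as ϕ, up to order k. For a unit vector v, let H_v give (v′x, y) the density f₀(y){(1 − ε)aL + q}, with the orthogonal part of x independent and standard Gaussian. Its first component is 1 − ε times a core with slope βv. Thus βv ∈ Θ_ε(H_v).

Put l_v = dH_v/dH₀ − 1. Its norm χ in L²(H₀) is finite and does not depend on v or p. For each y, its Hermite expansion in v′x starts at degree k + 1 or higher. Normalized Hermite polynomials of degree j in v′x and ṽ′x have inner product (v′ṽ)^j, and different degrees are orthogonal. Therefore |⟨l_v, l_ṽ⟩| ≤ χ²|v′ṽ|^{k+1}.

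For large p, random sign vectors provide p^{3d+1} unit vectors whose pairwise inner products are at most p^{−1/4} in absolute value. Suppose that a query g has |⟨g, l_v⟩| > p^{−d} for s of them. Summing these l_v with the appropriate signs and using the Cauchy–Schwarz inequality,

$$s^2p^{-2d}\le\chi^2\big(s+s^2p^{-2d-1/4}\big).$$

So s ≤ 2χ²p^{2d} for large p.

The queries made along the exact answers under H₀ therefore rule out at most 2χ²p^{3d} vectors. For any remaining v, all those answers are also admissible under H_v. The output must then contain both 0 and βv, and β = c₁c₂ε^{1−1/(8d)}. □

PROOF OF THEOREM 5. Take θ₀ = 0 and write H = (1 − ε)H₀ + εQ. Almost surely d(Hₙ, H) → 0. It suffices to show that if d(H^{(j)}, H) → 0 and θ_j ∈ Θ_ε(H^{(j)}), then (θ_j) is bounded and its limit points lie in Θ_ε(H). Let P_j be the associated cores.

Suppose that, along a subsequence, ‖θ_j‖ → ∞ and v_j = θ_j/‖θ_j‖ → v. The variables v_j′x and v_j′x − y/‖θ_j‖ are independent under P_j, and both converge pointwise to v′x. Divide the line into L intervals that are equally likely for v′x under G₀. Let E_{ab} be the event that the two variables fall in intervals a and b. Then H₀(E_{ab}) → 1{a = b}/L, and

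$$(1-\varepsilon)P_j(E_{ab})\le\varepsilon Q(E_{ab})+\min\{P_j(E_{ab}),H_0(E_{ab})\}+o(1).$$

By independence and the Cauchy–Schwarz inequality, Σ_a P_j(E_{aa})^{1/2} ≤ 1. Bounding each minimum by the geometric mean and summing gives 1 − ε ≤ ε + L^{−1/2}. This is false for large L.

If θ_j → θ, then H^{(j)} → H weakly by the Cramér–Wold theorem, so (P_j) is tight. Any weak limit P is a core with slope θ and satisfies (1 − ε)P ≤ H. □

## REFERENCES

ADROVER, J., SALIBIAN-BARRERA, M. and ZAMAR, R. (2004). Globally robust inference for the location and simple linear regression models. *J. Statist. Plann. Inference* **119** 353–375.

ARMSTRONG, T. B. and KOLESÁR, M. (2018). Optimal inference in a class of regression models. *Econometrica* **86** 655–683.

BAKSHI, A. and PRASAD, A. (2021). Robust linear regression: optimal rates in polynomial time. *Proc. STOC*.

BERRENDERO, J. R. and ZAMAR, R. H. (2001). Maximum bias curves for robust regression with non-elliptical regressors. *Ann. Statist.* **29** 224–251.

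DIAKONIKOLAS, I., GAO, C., KANE, D. M. and LUO, Y. (2026). Adaptive robust confidence sets in high dimensions. arXiv:2610.15723.

DIAKONIKOLAS, I. and KANE, D. M. (2023). *Algorithmic High-Dimensional Robust Statistics*. Cambridge Univ. Press.

DIAKONIKOLAS, I., KANE, D. M., PENSIA, A. and PITTAS, T. (2023). Near-optimal algorithms for Gaussians with Huber contamination: mean estimation and linear regression. *Proc. NeurIPS*.

DIAKONIKOLAS, I., KANE, D. M. and STEWART, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proc. FOCS*.

DIAKONIKOLAS, I., KONG, W. and STEWART, A. (2019). Efficient algorithms and lower bounds for robust linear regression. *Proc. SODA*.

DONOHO, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* **16** 1390–1420.

GALICHON, A. and HENRY, M. (2026). An econometrician's guide to optimal transport. arXiv:2604.04227.

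GAO, C. (2020). Robust regression via multivariate regression depth. *Bernoulli* **26** 1139–1170.

HAMPEL, F. R., RONCHETTI, E. M., ROUSSEEUW, P. J. and STAHEL, W. A. (1986). *Robust Statistics: The Approach Based on Influence Functions*. Wiley, New York.

HE, X. and SIMPSON, D. G. (1993). Lower bounds for contamination bias: globally minimax versus locally linear estimation. *Ann. Statist.* **21** 314–337.

HOROWITZ, J. L. and MANSKI, C. F. (1995). Identification and robustness with contaminated and corrupted data. *Econometrica* **63** 281–302.

HUBER, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35** 73–101.

KNOTT, M. (2005). A measure of independence for a multivariate normal distribution and some connections with factor analysis. *J. Multivariate Anal.* **96** 374–383.

LUO, Y. and GAO, C. (2024). Adaptive robust confidence intervals. arXiv:2410.22647.

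MARONNA, R. A. and YOHAI, V. J. (1993). Bias-robust estimates of regression based on projections. *Ann. Statist.* **21** 965–990.

MARTIN, R. D., YOHAI, V. J. and ZAMAR, R. H. (1989). Min-max bias robust regression. *Ann. Statist.* **17** 1608–1630.

PENSIA, A., JOG, V. and LOH, P.-L. (2020). Robust regression with covariate filtering: heavy tails and adversarial contamination. arXiv:2009.12976.

RUBINFELD, R. and VASILYAN, A. (2023). Testing distributional assumptions of learning algorithms. *Proc. STOC*.

RUDAS, T., CLOGG, C. C. and LINDSAY, B. G. (1994). A new index of fit based on mixture methods for the analysis of contingency tables. *J. Roy. Statist. Soc. Ser. B* **56** 623–639.

SIMPSON, D. G. and YOHAI, V. J. (1998). Functional stability of one-step GM-estimators in approximately linear regression. *Ann. Statist.* **26** 1147–1169.

TROPP, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* **8** 1–230.

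XIE, D., GAO, C. and LAFFERTY, J. (2025). Confidence intervals for linear models with arbitrary noise contamination. arXiv:2511.07605.

YOHAI, V. J. and ZAMAR, R. H. (2004). Robust nonparametric inference for the median. *Ann. Statist.* **32** 1841–1857.

ZHANG, C.-H. and ZHANG, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. Roy. Statist. Soc. Ser. B* **76** 217–242.
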